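# Non-negative super-resolution with $\ell_1$ data fidelity: which outliers are corrected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-negative point sources observed through a Gaussian kernel of width $\sigma$, when some samples are arbitrarily wrong. We determine which outliers the $\ell_1$ fit removes exactly, with no separation assumption. For any sample locations, the worst case over $k$ sources is exactly a problem about polynomials of degree $2k$ under one Gaussian window. On a uniform grid, $k$ sources therefore tolerate asymptotically the same outlier patterns as signals of bandwidth $\sqrt{8k}/\sigma$, and the corresponding Nyquist rate is the sharp threshold for surviving a single outlier. For each individual signal supported away from the ends of $[0,1]$, and $m$ sufficiently dense equispaced samples, the least number of outliers that defeats the fit has order $m\sigma/\sqrt r$, where $r$ is an explicit measure of local crowding.

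## 1 Problem setup

Let $x=\sum_{i=1}^k a_i\delta_{t_i}$, with $a_i>0$, have support $T\subset I=[0,1]$, and let $\phi(t)=e^{-t^2/\sigma^2}$. On a set $S$ of $m$ sample locations we observe
$$y(s)=(\phi*x)(s)+w(s).$$
For $E\subset S$ write $\|f\|_E=\sum_{s\in E}|f(s)|$. Chrétien, Thompson and Toader [1] estimate $x$ by solving, over measures on $I$,
$$\min_{\tilde x\ge0}\|y-\phi*\tilde x\|_S\quad\text{subject to}\quad\|\tilde x\|_{TV}\le\Pi.\tag{1}$$
Their analysis uses a dual problem with a box constraint of radius $\tau$, which is the dual of
$$\min_{\tilde x\ge0}\ \|\tilde x\|_{TV}+\tau\|y-\phi*\tilde x\|_S.\tag{2}$$

We assume $\Pi>\|x\|_{TV}$. We write $\phi_u=\phi(\cdot-u)$, $\operatorname{sinc}t=\sin t/t$, and $\mathcal P_n$ for the real polynomials of degree at most $n$. Norms in $L^p$ are taken over $\mathbb R$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

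### 1.1 Motivation: outliers and $\ell_1$ concentration

In [1] the $\ell_1$ fidelity is chosen for the form of its dual, and the noise is small. We ask which errors of unlimited size this choice removes, and how the answer changes as sources approach one another.

Call $E\subset S$ *correctable* if $x$ is the unique solution of (1) whenever $w$ vanishes outside $E$. Let $\mathcal K(T)$ be the cone of finite signed measures on $I$ that are non-negative outside $T$. The following criterion is of a standard type [11, 12].

**Lemma 1 (Concentration criterion).** *$E$ is correctable if and only if $\|\phi*\mu\|_E<\|\phi*\mu\|_{S\setminus E}$ for every non-zero $\mu\in\mathcal K(T)$.*

*Proof.* If $\tilde x\ge0$, then $\mu=\tilde x-x\in\mathcal K(T)$. With $h=\phi*\mu$, the triangle inequality gives
$$\|y-\phi*\tilde x\|_S-\|y-\phi*x\|_S\ge\|h\|_{S\setminus E}-\|h\|_E-2\|w\|_{S\setminus E},\tag{3}$$
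which proves sufficiency. If $\mu$ violates the condition, take $w=\theta h\mathbf 1_E$ with $\theta>0$ small. Then $x+\theta\mu$ is feasible and fits at least as well as $x$. ∎

In particular, correctability does not depend on the weights. Let $N(T)$ be the least size of a set that is not correctable.

### 1.2 Contributions

- We give an exact formula for the worst concentration over all signals with $k$ sources (Theorem 2) and identify their effective bandwidth, including its constant (Theorem 3).
- We determine $N(T)$ up to absolute constants for every support away from the boundary. We also show that any fraction of outliers below one half is corrected, stably, if it is spread finely enough (Theorem 7).

### 1.3 Comparison with previous work

#### 1.3.1 Deconvolution with sparse noise

The closest result we know is that of Bernstein and Fernandez-Granda [2, Theorem 2.9]. They prove exact recovery when the sources are separated by $3.751$ standard deviations of the kernel, the outliers are separated by the same amount, and both are surrounded by clean samples. Their range of grid steps allows at most about one corrupted sample in sixteen, and they leave a more general characterisation open.

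Their theorem allows signed sources and has explicit constants, so ours does not contain it. For non-negative sources we remove all three geometric conditions and prove matching converses. Random outliers in Fourier samples of separated sources are treated in [3].

#### 1.3.2 Non-negative sources without separation

Without noise, $2k+1$ samples suffice [4, 5]. Stability under Donoho's Rayleigh regularity [6] is proved in [7, 8, 9], with errors proportional to the norm of all of $w$. Such bounds do not give exact recovery in the presence of even one outlier. From Morgenshtern and Candès [7] we borrow the device of splitting the support into separated classes and multiplying their certificates.

#### 1.3.3 Logan's phenomenon and Bernstein inequalities

Logan [10] discovered that $L^1$ fitting removes sparse errors from band-limited signals; see also Donoho and Logan [11]. Other linear spaces, including polynomials, are studied in [12, 13], and our block argument in Appendix A is of the kind used in [13].

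Erdélyi [14] proved $\|h'\|_{L^p}\le C_p\sqrt n\,\|h\|_{L^p}$ for sums of $n$ shifted Gaussians. For $p=1$, our inequality (9) allows an arbitrary positive part and replaces $n$ by the local crowding of the negative atoms.

### 1.4 Plan of the paper

Section 2 treats the worst case over $k$ sources, and Section 3 treats a given support. The proofs are in Section 4, and Section 5 concludes. Two elementary sampling lemmas are placed in Appendix A.

## 2 Correctable outliers for $k$ sources – the worst case

**Informal Theorem (Robustness of the $\ell_1$ fit).** *The most vulnerable signals are those whose $k$ sources collapse to one point. Away from the edge of the sampled region, they tolerate the same outliers as signals of bandwidth $\sqrt{8k}/\sigma$.*

Define
$$\kappa_k(E)=\sup\left\{\frac{\|\phi*\mu\|_E}{\|\phi*\mu\|_S}:\ 0\ne\mu\in\mathcal K(T),\ T\subset I,\ |T|\le k\right\}.$$
By Lemma 1, $E$ is correctable for all signals with at most $k$ sources if $\kappa_k(E)<1/2$. It fails to be correctable for some such signal if $\kappa_k(E)>1/2$.

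**Theorem 2 (Reduction to polynomials).** *Let $I$ be any non-degenerate compact interval and $S\subset\mathbb R$ any set of $m\ge2k+1$ points. Then the denominators above are non-zero, and for every $E\subset S$,*
$$\kappa_k(E)=\max_{u\in I}\ \max_{0\ne p\in\mathcal P_{2k}}\frac{\|p\phi_u\|_E}{\|p\phi_u\|_S}.\tag{4}$$

The proof writes an extremal $\phi*\mu$ as one polynomial times a positive mixture of Gaussians. The $\ell_1$ norm is additive over such a mixture, so a single Gaussian is at least as concentrated.

To separate the effect of the sources from that of the boundary, take $S=\Delta\mathbb Z$ with $0<\Delta\le\sigma$. Let $\kappa_k^\infty(E)$ be the supremum of $\kappa_k(E)$ over all compact intervals $I$. The quantity governing Logan's problem is
$$\kappa_{BL}(\Omega,E)=\sup_g\|g\|_E/\|g\|_S,$$
where $g\in L^1$ is real, continuous and not identically zero on $S$, and $\hat g(\xi)=\int g(s)e^{-i\xi s}ds$ is supported in $[-\Omega,\Omega]$.

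**Theorem 3 (Effective bandwidth).** *Let $\Omega_k=\sqrt{8k}/\sigma$ and $0<\epsilon<1$. There are constants $c_\epsilon,C_\epsilon>0$ such that, for all $k$, all $\Delta\le\sigma$ and all $E\subset\Delta\mathbb Z$,*
$$\kappa_{BL}((1-\epsilon)\Omega_k,E)-C_\epsilon e^{-c_\epsilon k}\le\kappa_k^\infty(E)\le\kappa_{BL}((1+\epsilon)\Omega_k,E)+C_\epsilon e^{-c_\epsilon k}.$$

Exact samples determine $x$ however coarse the grid is. As soon as one of them may be wrong, the $\ell_1$ fit needs a definite sampling rate.

**Proposition 4 (Threshold for one outlier).** *Let $0<\epsilon<1$, $k\ge k_0(\epsilon)$, $\Delta\le\sigma$ and $|E|=1$. Then*
$$\kappa_k^\infty(E)<\tfrac12\ \text{ if }\ \Delta\le(1-\epsilon)\frac{\pi\sigma}{\sqrt{8k}},\qquad\kappa_k^\infty(E)>\tfrac12\ \text{ if }\ \Delta\ge(1+\epsilon)\frac{\pi\sigma}{\sqrt{8k}}.$$

We now return to $I=[0,1]$. By *equispaced samples* we mean $S=\{j/(m-1):0\le j<m\}$.

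**Proposition 5 (Worst-case number of outliers).** *For $m\ge2k+1$ equispaced samples and any $\sigma>0$, up to absolute constants,*
$$\min_{|T|\le k}N(T)\asymp1+m\min\{\sigma k^{-3/2},\,k^{-2}\}.$$

This order is attained by a cluster at an end of $I$. Interior sources do better, as we show next.

## 3 Bound on the number of outliers in terms of the support $T$

**Definition 6 (Crowding number).** Let $r=r(T)$ be the least positive integer such that every interval $[t,t+\sigma\sqrt r)$ contains at most $r$ points of $T$. Set $\ell=\sigma/\sqrt r$.

**Theorem 7 (Dependence of the correctable outliers on $T$).** *There are absolute constants $c,C$ with the following property. Take $m$ equispaced samples, and suppose that $T$ is at distance at least $C\sigma\sqrt r$ from $\{0,1\}$.*

*(a) Let $0<\epsilon\le1/2$. Suppose that $S$ can be split into blocks of at most $c\epsilon m\ell$ consecutive samples, with at most a fraction $1/2-\epsilon$ of each block in $E$. Let $\hat x$ solve (1), or (2) with $\tau\ge7/(\epsilon m\sigma)$. Then, for every $w$,*
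$$\|\phi*(\hat x-x)\|_{L^1}\le\frac{24}{\epsilon m}\|w\|_{S\setminus E},\tag{5}$$
$$\int\min\left\{1,\frac{\operatorname{dist}(t,T)}{\sigma\sqrt r}\right\}^{2r}\hat x(dt)\le\frac{e^{Cr}}{\epsilon m\sigma}\|w\|_{S\setminus E}.\tag{6}$$
*In particular, $\hat x=x$ if $w$ vanishes outside $E$.*

*(b) If $m\ell\ge C$, then*
$$c\,m\ell\le N(T)\le C\,m\ell.$$
*The upper bound is attained by a run of consecutive samples.*

### 3.1 Discussion

Sources separated by $\sigma$ have $r=1$, so $N(T)\asymp m\sigma$ however many there are. A train of $k$ sources with spacing $d\le\sigma$ has $r=\min\{k,\lceil\sigma^2/d^2\rceil\}$. Under the hypotheses of the theorem,
$$N(T)\asymp m\max\{d,\ \sigma/\sqrt k\}.$$
Thus robustness decreases with the spacing until $d$ reaches $\sigma/\sqrt k$, and further clustering does not change its order.

The condition on $\tau$ does not involve the sources. For fixed $\epsilon$ its order is optimal: since $\|\phi_t\|_S\le1+\sqrt\pi m\sigma$, the solution of (2) is zero when $\tau<1/(1+\sqrt\pi m\sigma)$. Some distance from the boundary is also necessary, by Proposition 5 and the bound $r\le k$.

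Our converses concern exact recovery by the convex program. Exhaustive search over $k$-sparse signals corrects up to $(m-2k)/2$ outliers, because by Lemma 8 the convolutions of two distinct such signals agree at no more than $2k-1$ points.

## 4 Proofs

We measure lengths in units of $\sigma$. Thus $\phi(t)=e^{-t^2}$, and $[0,1]$ becomes $[0,\Lambda]$ with $\Lambda=1/\sigma$.

### 4.1 Proof of Theorem 2 (Reduction to polynomials)

A measure has *at most $n$ sign changes* if $I$ can be partitioned into at most $n+1$ intervals, possibly single points, on each of which the measure is non-negative or non-positive. The next lemma, proved in Section 4.1.1, comes from the classical Rolle argument for the rule of signs [15].

**Lemma 8 (Factorisation).** *Let $\nu\ne0$ have at most $n$ sign changes, and let $\phi*\nu$ vanish at distinct real points $z_1,\dots,z_n$. Then*
$$(\phi*\nu)(s)=\pm\prod_{i=1}^n(s-z_i)\int_I\phi_u(s)\,\rho(du)$$
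*for a non-zero measure $\rho\ge0$. In particular, there are no further real zeros.*

Let $0\ne\mu\in\mathcal K(T)$ with $|T|\le k$. Partition $I$ into the points of $T$ and the components of $I\setminus T$. Let $V$ be the span of the non-zero restrictions of $\mu$ to these pieces. Then $\mu\in V$ and $\dim V=n+1$ for some $n\le2k$. Every element of $V$ has at most $n$ sign changes. Since $m>n$, Lemma 8 shows that $\nu\mapsto\|\phi*\nu\|_S$ is a norm on $V$.

The convex function $\|\phi*\nu\|_E$ attains its maximum over the unit ball at an extreme point $\nu$. We claim that $h=\phi*\nu$ vanishes at $n$ samples. Otherwise, by counting dimensions, there is a non-zero $\nu_1\in V$ such that $h_1=\phi*\nu_1$ vanishes at the zeros of $h$ in $S$ and satisfies $\sum_Sh_1\operatorname{sgn}h=0$. Then $\|h\pm\theta h_1\|_S=1$ for small $\theta$, contradicting extremality.

Lemma 8 now gives $|h|=\int|p\phi_u|\,\rho(du)$ with $p\in\mathcal P_{2k}$. If $\kappa$ denotes the right side of (4), then
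$$\|h\|_E=\int\|p\phi_u\|_E\,\rho(du)\le\kappa\int\|p\phi_u\|_S\,\rho(du)=\kappa.$$
Hence $\kappa_k(E)\le\kappa$.

Conversely, any $p\phi_u$ with $p\in\mathcal P_{2k}$ can be written as $\sum_{l\le2k}c_l\partial_u^l\phi_u$. By continuity and a change of sign, we may assume that $u$ is interior and $c_{2k}>0$. Replace the derivatives by forward difference quotients of step $\theta$. This gives measures $\mu_\theta$ on $\{u,u+\theta,\dots,u+2k\theta\}$ with $\phi*\mu_\theta\to p\phi_u$. For small $\theta$ the highest difference dominates, so the weights have signs $+,-,\dots,+$. Exactly $k$ are negative, and therefore $\kappa_k(E)\ge\kappa$. ∎

#### 4.1.1 Proof of Lemma 8

We have $e^{s^2}(\phi*\nu)(s)=\int e^{2su}\nu_0(du)$, where $\nu_0=e^{-u^2}\nu$. It suffices to factorise this Laplace transform as $\pm\prod(s-z_i)$ times the transform of a positive measure on $I$. We use induction, the case $n=0$ being trivial.

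Put $z=z_n$ and $G(u)=\int_{(-\infty,u]}e^{2zv}\nu_0(dv)$. The function $G$ vanishes outside $I$, so integration by parts gives
$$\int e^{2su}\nu_0(du)=-2(s-z)\int_Ie^{2su}e^{-2zu}G(u)\,du.$$
Suppose $G$ had strictly alternating signs at $n+1$ points. These points would cut $\mathbb R$ into $n+2$ intervals whose masses under $e^{2zv}\nu_0$ strictly alternate. This is impossible with at most $n$ sign changes.

Hence the non-zero measure $e^{-2zu}G(u)\,du$ has at most $n-1$ sign changes. Its transform vanishes at $z_1,\dots,z_{n-1}$, and the induction hypothesis applies. ∎

### 4.2 Proof of Theorem 3 (Effective bandwidth)

Here constants may depend on $\epsilon$. We may assume that $E\ne\emptyset$ and that $n=2k$ is large. Write $\Omega=\Omega_k=2\sqrt n$.

For fixed $I$, the polynomial ratios in (4) for $S\cap[-M,M]$ converge to those for $S$ as $M\to\infty$, uniformly in $u$ and $p$. The difference quotients above also converge in $\|\cdot\|_S$. Therefore
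$$\kappa_k^\infty(E)=\sup_{u\in\mathbb R,\ 0\ne p\in\mathcal P_n}\|p\phi_u\|_E/\|p\phi_u\|_S.$$

Let $\psi_l\in\mathcal P_l\phi$ be the orthonormal Hermite functions. They are uniformly bounded and satisfy the classical identities [16]
$$2s\psi_l=\sqrt{l+1}\,\psi_{l+1}+\sqrt l\,\psi_{l-1},\qquad\hat\psi_l(\xi)=\sqrt\pi(-i)^l\psi_l(\xi/2),\tag{7}$$
$$\sum_le^{-2\theta l}\psi_l(s)^2=C_\theta e^{-2s^2\tanh\theta},\qquad\alpha_l(\xi):=\int e^{i\xi s}\phi\psi_l\,ds=\Big(\frac\pi2\Big)^{1/4}e^{-\xi^2/8}\frac{(i\xi/2)^l}{\sqrt{l!}}.\tag{8}$$
The identities in (8) are Mehler's formula, for $\theta>0$, and the generating function.

**Upper bound.** Translate the grid so that $u=0$, and let $f=p\phi$ have $\|f\|_{L^2}=1$. We first derive a restricted range estimate of Mhaskar–Saff type [17]. By (7), (8) and Cauchy–Schwarz, for $j=0,1,2$,
$$|\hat f^{(j)}(\xi)|^2\le Cn^2\sum_{l\le n+2}\psi_l(\xi/2)^2\le Cn^2\exp\big(2\theta n-\tfrac12\xi^2\tanh\theta\big),$$
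where we fix $\theta>0$ with $\theta<(1+\epsilon)\tanh\theta$. For $|\xi|\ge(1+\epsilon/2)\Omega$ we have $\xi^2\ge4n(1+\epsilon)$, so the bound is at most $Ce^{-c\xi^2}$.

Let $\hat g=\chi(\cdot/\Omega)\hat f$, where $\chi$ is smooth and even, equals one on $[0,1+\epsilon/2]$, and vanishes beyond $1+\epsilon$. Fourier inversion gives
$$(1+s^2)|f(s)-g(s)|\le Ce^{-cn}.$$
Thus $g\in L^1$, $\|g\|_{L^2}\ge1/2$ and $\Delta\|f-g\|_S\le Ce^{-cn}$.

If $\Omega'>\pi/\Delta$, then $\kappa_{BL}(\Omega',E)=1$, as shown by a translate of $\operatorname{sinc}(\pi s/\Delta)\operatorname{sinc}^2(\eta s)$ with $\eta$ small. We may therefore assume $(1+\epsilon)\Omega\le\pi/\Delta$. The sampling theorem and the bound $\|g\|_{L^\infty}\le C\sqrt\Omega\,\|g\|_{L^2}$ give
$$\|g\|_{L^2}^2=\Delta\sum_Sg(s)^2\le Cn^{1/4}\|g\|_{L^2}\,\Delta\|g\|_S.$$
Hence $\|f-g\|_S\le Ce^{-cn}\|g\|_S$, which proves the upper bound.

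**Lower bound.** Let $g$ have bandwidth $(1-\epsilon)\Omega$, and set $A=\min\{\pi/\Delta,(1-3\epsilon/4)\Omega\}$. Define $\hat K$ by convolving $\mathbf 1_{[-A,A]}$ with a fixed smooth even probability density on $[-\epsilon/4,\epsilon/4]$. Its derivatives up to order two are bounded, and its $2\pi/\Delta$-periodisation equals one on the spectrum of $g$. Poisson summation gives
$$g(s)=\Delta\sum_{v\in S}g(v)K(s-v),\qquad s\in S.$$

On the support of $\hat K$ we have $\xi^2/4\le(1-\epsilon/2)^2n$. Since $l!\ge(l/e)^l$, (8) gives $|\alpha_l(\xi)|\le Ce^{-cl}$ there for $l\ge n-1$. By the recurrence in (7), the same bound holds for $\alpha_l'$ and $\alpha_l''$ when $l>n$.

The coefficient of $\psi_l$ in $K(\cdot-v)\phi$ is $\frac1{2\pi}\int\hat K\alpha_le^{-i\xi v}d\xi$. Two integrations by parts bound it by $Ce^{-cl}/(1+v^2)$ for $l>n$. Also $(1+s^2)|\psi_l(s)|\le C(l+1)$ by (7). So $K(\cdot-v)\phi$ differs from its projection onto $\mathcal P_n\phi$ by at most
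$$\frac{Ce^{-cn}}{(1+v^2)(1+s^2)}.$$
Translating by $u$ and summing over $v$, we obtain $p_u\in\mathcal P_n$ with
$$\|g\phi_u-p_u\phi_u\|_S\le e(u):=Ce^{-cn}\sum_{v\in S}\frac{|g(v)|}{1+(v-u)^2}.$$
Consequently $\|g\phi_u\|_E\le\kappa_k^\infty(E)\|g\phi_u\|_S+2e(u)$. Integration over $u\in\mathbb R$ gives $\|g\|_E\le(\kappa_k^\infty(E)+Ce^{-cn})\|g\|_S$. ∎

#### 4.2.1 Proof of Proposition 4

Take $E=\{0\}$. If $\Delta\Omega_k\ge(1+\epsilon)\pi$, then $\kappa_{BL}((1-\epsilon/3)\Omega_k,E)=1$, and Theorem 3 applies.

If $\Delta\Omega_k\le(1-\epsilon)\pi$, let $g$ have bandwidth $(1+\epsilon)\Omega_k$ and put $a=\epsilon^2\pi$. By Poisson summation, $\sum_jg(j\Delta)e^{-ij\theta}$ vanishes for $|\theta-\pi|<a$. Averaging over this arc gives $\sum_j(-1)^j\operatorname{sinc}(aj)g(j\Delta)=0$. Hence
$$|g(0)|\le\gamma\sum_{j\ne0}|g(j\Delta)|,\qquad\gamma=\operatorname{sinc}a<1.$$
So $\kappa_{BL}((1+\epsilon)\Omega_k,E)\le\gamma/(1+\gamma)<1/2$, and Theorem 3 applies again. ∎

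### 4.3 Proof of Proposition 5 (Worst-case number of outliers)

**Lower bound.** With the probability density $\gamma(R)=2R^{2k+1}e^{-R^2}/k!$, we have
$$\phi(v)=\int_0^\infty(1-v^2/R^2)_+^k\,\gamma(R)\,dR.$$
Let $f=p\phi_u$, with $0\ne p\in\mathcal P_{2k}$ and $u\in I$. Then $f$ is the $\gamma$-average of $f_R=p\,(1-(\cdot-u)^2/R^2)_+^k$, and $|f|$ is the average of $|f_R|$.

The $L^1$ Markov inequality [18] states that $\int_J|P'|\le Cn^2|J|^{-1}\int_J|P|$ for every interval $J$ and $P\in\mathcal P_n$. Applying it on $I\cap[u-R,u+R]$ gives
$$\int_I|f_R'|\le Ck^2(R^{-1}+\Lambda^{-1})\int_I|f_R|.$$
The first factor decreases with $R$ and the last integral increases, so the average of their product is at most the product of their averages. Since $\int R^{-1}\gamma\le(\int R^{-2}\gamma)^{1/2}=k^{-1/2}$, we obtain
$$\int_I|f'|\le C(k^{3/2}+k^2/\Lambda)\int_I|f|.$$
Lemma 10 and Theorem 2 give $\kappa_k(E)<1/2$ whenever $|E|\le cm\min\{\sigma k^{-3/2},k^{-2}\}$. The empty set is always correctable, by Theorem 2.

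**Upper bound.** Put $\Lambda_0=\min\{\Lambda,2\sqrt k\}$ and $\omega=k^2/\Lambda_0$. With $\mathsf T_k$ the Chebyshev polynomial, let
$$p(s)=\left(\frac{1-\mathsf T_k(1-2s/\Lambda_0)}{2\omega s}\right)^2\in\mathcal P_{2k}.$$
On $[0,\Lambda_0]$ we have $p\phi\le(\omega s)^{-2}$. This also holds for $s=v\Lambda_0\in I$ with $v>1$, because there $p\le(4v)^{2k}(\omega s)^{-2}$ and $\phi=e^{-4kv^2}$.

For $s=\Lambda_0\sin^2\theta\le1/\omega$ we have $s\le2$ and $\theta\le\pi/(2k)$. Thus
$$p\phi=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^4\phi\ge(2/\pi)^4e^{-4}.$$
Lemma 11 and Theorem 2 give a set with $\kappa_k(E)>1/2$ and $|E|\le3+Cm\Lambda_0/(\Lambda k^2)$, as required. ∎

### 4.4 Proof of Theorem 7 (Dependence of the correctable outliers on $T$)

The main step is the following lemma, proved in Section 4.4.1. Its constant is exponential in $r$, and the three lines theorem will convert that into the factor $\sqrt r$.

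**Lemma 9 (Bound for analytic test functions).** *There is an absolute constant $D$ such that the following holds with $L=4D\sqrt r$. Let $g$ be entire and real on $\mathbb R$. Suppose that $g\le M$ on $I$, and that $|g(z)|\le M$ for all complex $z$ with $\operatorname{dist}(z,T)\le L$. Then*
$$\int g\,d\mu\le e^{Cr}M\|\phi*\mu\|_{L^1}\qquad\text{for all }\mu\in\mathcal K(T).$$
*The same bound holds, with $M=1$, for $g=\min\{1,\operatorname{dist}(\cdot,T)/\sqrt r\}^{2r}$.*

Fix $\mu\in\mathcal K(T)$ and let $h=\phi*\mu$.

**Bounding $h'$.** Let $\eta=\pm\sqrt r$. Choose $|\chi|\le1$ with $\chi(s)h(s+i\eta)=|h(s+i\eta)|$, and set
$$G(z)=\int\chi(s)\phi(s+i\eta-z)\,ds.$$
Then $|G|\le\sqrt\pi e^{(\sqrt r+L)^2}$ on $|\operatorname{Im}z|\le L$. Lemma 9, applied to $\frac12(G(z)+\overline{G(\bar z)})$, gives $\|h(\cdot+i\eta)\|_{L^1}\le e^{Cr}\|h\|_{L^1}$.

The entire function $F(z)=\int\operatorname{sgn}(h'(s))h(s+z)\,ds$ is bounded on horizontal strips. It is bounded by $\|h\|_{L^1}$ on $\mathbb R$ and by $e^{Cr}\|h\|_{L^1}$ on $\operatorname{Im}z=\pm\sqrt r$. By the three lines theorem,
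$$|F(z)|\le e^{C\sqrt r|\operatorname{Im}z|}\|h\|_{L^1},\qquad|\operatorname{Im}z|\le\sqrt r.$$
Cauchy's estimate on $|z|=r^{-1/2}$ yields
$$\|h'\|_{L^1}=F'(0)\le C\sqrt r\,\|h\|_{L^1}.\tag{9}$$

**Bounding $h$ outside $I$.** Let $R$ be the distance from $T$ to the ends of $I$. Take
$$\chi=\operatorname{sgn}(h)\mathbf 1_{\mathbb R\setminus I}-2\cdot\mathbf 1_{[0,1]\cup[\Lambda-1,\Lambda]},\qquad g=\phi*\chi.$$
For $u\ge0$,
$$\int_{-\infty}^0\phi_u\le\tfrac{\sqrt\pi}2e^{-u^2}\le2\int_0^1\phi_u.$$
The same holds at the other end, so $g\le0$ on $I$. Within complex distance $L$ of $T$ we have $|g|\le2\sqrt\pi e^{L^2-(R-L-1)^2}$.

If $R/\sqrt r$ exceeds a large absolute constant, Lemma 9 therefore gives $\int\chi h\le\frac12\|h\|_{L^1}$. Hence $\|h\|_{L^1}\le3\int_I|h|+\frac12\|h\|_{L^1}$. Together with (9), this gives
$$\|h\|_{L^1}\le6\int_I|h|,\qquad\int_I|h'|\le C\sqrt r\int_I|h|.\tag{10}$$

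**Recovery.** By (10) and Lemma 10, the block condition implies
$$\|h\|_{S\setminus E}-\|h\|_E\ge\frac{\epsilon m}{6\Lambda}\|h\|_{L^1}.$$
Take $\mu=\hat x-x$. For problem (1), the left side of (3) is at most zero. For problem (2), it is at most
$$-\frac{\mu(I)}\tau\le\frac{\|h\|_{L^1}}{\tau\sqrt\pi}\le\frac{\epsilon m}{12\Lambda}\|h\|_{L^1}.$$
In both cases $\|h\|_{L^1}\le24\Lambda\|w\|_{S\setminus E}/(\epsilon m)$, which is (5) in the original units. The last assertion of Lemma 9 gives (6). Exact recovery follows because Gaussian convolution is injective. The lower bound in (b) follows from (10), Lemma 1 and the last assertion of Lemma 10.

**A set that is not correctable.** Suppose first that $r$ exceeds a large absolute constant. By minimality of $r$, some interval of length $\sqrt{r-1}$ contains at least $r$ sources. One of its $400$ equal parts contains $n=\lceil r/400\rceil$ sources $t_1,\dots,t_n$ and has length at most $\sqrt n/20$.

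Since $m\ell\ge C$, the sample step is at most one. Move the origin to a sample nearest to $t_1$. Then $|t_i|\le\omega:=\sqrt n/10$ for $i\le n$.

For real $|\eta|\le\omega$, interpolate $z\mapsto\phi(s-z)$ at the $t_i$ by a polynomial of degree less than $n$, and evaluate at $z=i\eta$. The result is a linear combination of the $\phi_{t_i}(s)$ with coefficients independent of $s$. By Hermite's remainder formula, the error is
$$\frac1{2\pi i}\oint_{|\zeta|=5\omega}\prod_{j=1}^n\frac{i\eta-t_j}{\zeta-t_j}\cdot\frac{\phi(s-\zeta)}{\zeta-i\eta}\,d\zeta.$$
Since $|\phi(s-\zeta)|\le e^{|\zeta|^2-s^2/2}$, its modulus is at most $\frac54 2^{-n}e^{n/4-s^2/2}\le2e^{-n/3-s^2/2}$.

Now $e^{-\eta^2}\phi(s-i\eta)=e^{2i\eta s}\phi(s)$. Multiply the approximation by $e^{-\eta^2}$, average against the density $\omega^{-1}(1-|\eta|/\omega)_+$, and take real parts. We obtain a real measure $\mu$ supported in $T$, hence in $\mathcal K(T)$, such that $h=\phi*\mu$ satisfies
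$$|h(s)-\phi(s)\operatorname{sinc}^2(\omega s)|\le2e^{-n/3-s^2/2}.$$
For large $n$, this gives $h\ge1/2$ on $[0,1/\omega]$ and $|h(s)|\le2/(\omega s)^2$ everywhere.

If $r$ is below the absolute constant, a unit mass at the first sample has the same two properties with $\omega=2$. In both cases $\omega\ge c\sqrt r$. Lemmas 11 and 1 give a run of at most $3+Cm\ell$ samples that is not correctable. ∎

#### 4.4.1 Proof of Lemma 9

**One separated class.** We use interpolation by a kernel and its derivative, as in [19, 8]. Let $T'$ be a finite set with separation at least $D$, and consider
$$A(z)=\sum_{t\in T'}\big(a_t+b_t(z-t)\big)e^{-(z-t)^2}.$$
The map $(a_t,b_t)\mapsto(A(t),A'(t))$ differs from the identity by $o(1)$ in the $\ell_\infty$ operator norm as $D\to\infty$, uniformly in $T'$. For large $D$, any real values and derivatives bounded by $M$ are therefore interpolated by such a function, with
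$$|A(s+i\eta)|\le CMe^{2\eta^2}.\tag{11}$$

Choose values one and derivatives zero, and put $B=1-A$. Then $a_t=1+o(1)$ and $b_t=o(1)$. On the part of the strip $|\operatorname{Im}z|\le1$ nearest to $t\in T'$, the function $B(z)-(1-e^{-(z-t)^2})$ is uniformly $o(1)$. It has a double zero at $t$, so the Schwarz lemma bounds it by $o(1)\min\{1,|z-t|^2\}$.

The non-zero roots of $1-e^{-z^2}$ have $|\operatorname{Im}z|\ge\sqrt\pi$. Hence $|1-e^{-z^2}|\ge c\min\{1,|z|^2\}$ on the strip. Fixing a large integer $D$, we conclude that $B$ has double zeros on $T'$, is non-negative on $\mathbb R$, satisfies (11) with $M=1$, and obeys
$$|B(z)|\ge c\min\{1,\operatorname{dist}(z,T')^2\},\qquad|\operatorname{Im}z|\le1.\tag{12}$$
For empty $T'$, take $A=0$ and $B=1$.

**Combining the classes.** Order the sources increasingly, so that $t_{i+r}-t_i\ge\sqrt r$. Split them by index modulo $n=4D^2r$ into classes $T_1,\dots,T_n$. Each class has separation at least $4D^2\sqrt r=DL$.

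For this step, measure lengths in units of $L$. Let $U=\{z:\operatorname{dist}(z,T)\le1\}$, and let $B_l$ be the function just constructed for $T_l$. Starting from $g_0=g$, let $A_l$ interpolate $g_{l-1}$ and its derivative on $T_l$, and set
$$g_l=(g_{l-1}-A_l)/B_l.$$
Each $g_l$ is holomorphic near $U$ and real on $U\cap\mathbb R$.

Write $M_l=\max_U|g_l|$. By Cauchy's estimate, the data for $A_l$ are bounded by $M_{l-1}$. By (12), $|B_l|\ge c$ on $\partial U$. So (11) and the maximum principle give $M_l\le CM_{l-1}$. On $U$ we obtain the Newton expansion
$$g=Q+Pg_n,\qquad Q=\sum_{l=1}^nB_1\cdots B_{l-1}A_l,\qquad P=B_1\cdots B_n.$$

On $I\cap U$ we have $g-Q\le C^nMP$. On $I\setminus U$ we have $P\ge c^n$ and $g-Q\le C^nM$. Hence, for a large absolute constant $C_1$, the entire function $q=Q+C_1^nMP$ satisfies
$$q\ge g\ \text{ on }I,\qquad q=g\ \text{ on }T,\qquad|q(s+i\eta)|\le C^nMe^{2n\eta^2}.$$

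**Writing $q$ as a convolution.** Return to units of $\sigma$. Since $L^2=4n$, the last bound becomes $|q(s+i\eta)|\le e^{Cr}Me^{\eta^2/2}$. Thus
$$\lambda(s)=\frac1\pi\int q(s+i\eta)e^{-\eta^2}d\eta$$
is bounded by $e^{Cr}M$. By the mean value property,
$$(\phi*\lambda)(t)=\frac1\pi\iint q(t+s+i\eta)e^{-s^2-\eta^2}ds\,d\eta=q(t).$$
As $\mu\ge0$ outside $T$,
$$\int g\,d\mu\le\int q\,d\mu=\int\lambda\,(\phi*\mu)\le e^{Cr}M\|\phi*\mu\|_{L^1}.$$

Finally, at most $r$ classes have a point at distance less than $\sqrt r/2$ from a given real $t$. So (12) gives
$$P(t)\ge e^{-Cr}\min\{1,\operatorname{dist}(t,T)/\sqrt r\}^{2r}.$$
Both sides vanish on $T$, and the same argument with $q=e^{Cr}P$ proves the last assertion. ∎

## 5 Conclusion

For non-negative sources, the outliers corrected by the $\ell_1$ fit are governed by an effective bandwidth, although the Gaussian is not band-limited. This bandwidth is asymptotically $\sqrt{8k}/\sigma$ in the worst case, and has order $\sqrt{r(T)}/\sigma$ for a given interior support. It stays bounded as sources collide.

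We have not evaluated the absolute constants in Proposition 5 and Theorem 7. Their sharp values, and the corresponding questions in higher dimensions, remain open.

## A Two sampling lemmas

Here $S$ consists of $m$ equispaced samples in $I=[0,\Lambda]$.

**Lemma 10 (Slowly varying functions).** *Let $f\in C^1(I)$ satisfy $\int_I|f'|\le\omega\int_I|f|$, where $\omega\Lambda\ge1$. Suppose that $S$ is split into blocks of at most $\epsilon m/(\omega\Lambda)$ consecutive samples, with at most a fraction $1/2-\epsilon$ of each in $E$. Then*
$$\|f\|_{S\setminus E}-\|f\|_E\ge\frac{\epsilon m}\Lambda\int_I|f|.$$
*In particular, this holds with $\epsilon=1/4$ whenever $1\le|E|\le m/(32\omega\Lambda)$.*

*Proof.* Cut $I$ into $m$ equal closed cells. The $j$th cell contains the $j$th sample. A block of $b$ samples corresponds to an interval $J$ of length $b\Lambda/m\le\epsilon/\omega$. On $J$, the function $|f|$ differs from its mean by at most $\int_J|f'|$. The block therefore contributes at least
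$$\frac{2\epsilon b}{|J|}\int_J|f|-b\int_J|f'|\ge\frac{\epsilon m}\Lambda\left(2\int_J|f|-\frac1\omega\int_J|f'|\right).$$
Summing over the blocks gives the inequality. For the last assertion, use blocks with between $4|E|$ and $8|E|$ samples. ∎

**Lemma 11 (Peaked functions).** *Let $s_0\in S$ and $0<\beta\le1$. Suppose that $|f|\ge\beta$ on $[s_0,s_0+1/\omega]\subset I$, and that $|f(s)|\le2/(\omega(s-s_0))^2$ on $I$. Then some run $E$ of at most $3+8m/(\beta\omega\Lambda)$ consecutive samples satisfies $\|f\|_E>\|f\|_{S\setminus E}$.*

*Proof.* Put $X=(m-1)/(\omega\Lambda)$ and $b=\lceil4X/\beta\rceil$. Let $E$ consist of the samples within $b$ steps of $s_0$. Then $|E|\le2b+1$, and
$$\|f\|_{S\setminus E}\le4X^2\sum_{j>b}j^{-2}\le\beta X<\beta(\lfloor X\rfloor+1)\le\|f\|_E.\qquad∎$$
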